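# Sublinear Optimization for Average Precision SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

An AP-SVM learns a ranking function by minimizing a convex upper bound on the average precision (AP) loss. The bound couples all the training samples, so existing solvers score the whole dataset in every iteration. We show that this is unnecessary. First, an exactly unbiased subgradient can be computed from an expected $O(\log n)$ of the $n$ samples, with second moment $O(\log n)$. Second, an AP-SVM with regularization constant $C$ and $d$ features can be trained to accuracy $\varepsilon$ in time $\tilde O(dC/\varepsilon)$, which does not depend on $n$. This is the running time of Pegasos for a binary SVM. It improves by a further factor when few pairs of samples are difficult. Third, training on one random batch of $O(C/\varepsilon)$ samples already gives accuracy $\varepsilon$ on the full problem. We prove that this number of samples is optimal up to a constant, and that the refined bound is optimal up to logarithms at every integer class ratio. The results follow from a monotonicity of the AP loss that makes the most violated ranking stable under subsampling, whatever the scores are.

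## 1 Introduction

Retrieval systems are commonly judged by average precision. The AP-SVM of Yue *et al.* [16] trains for this measure by minimizing a structured hinge loss. Its solvers repeatedly perform *loss-augmented inference*, which finds the most violated ranking of the $P$ positive and $N$ negative samples. The original algorithm for this step takes $O(PN+N\log N)$ time. Mohapatra, Jawahar and Kumar [9] accelerated it using a unimodality property of the loss, and by skipping easy negatives. They also proposed a heuristic that applies the AP loss to difficult samples only. Later, Mohapatra *et al.* [10] obtained $O(N\log P)$ time and proved this optimal for comparison-based algorithms.

The aim of that work was to make an AP-SVM as cheap to train as a binary SVM. One iteration now costs about the same for both, but the whole of training does not. With $n=P+N$, the cutting-plane method [5] has the guarantee $O((nd+N\log P)\,C/\varepsilon)$. A binary SVM is trained by stochastic subgradient descent in time $\tilde O(dC/\varepsilon)$, however large the dataset is [13]. Stochastic methods for structured SVMs do not close this gap. They sample among structured examples, and for an AP-SVM the entire dataset is one example.

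Earlier stochastic approaches to ranking treat other objectives. Kar *et al.* [6] analyse mini-batches for precision at $k$, partial AUC and the F-measure, with a bound that requires about $\varepsilon^{-4}$ samples. Eban *et al.* [4] replace the structured hinge by decomposable bounds. Qi *et al.* [11] and Wang and Yang [15] find stationary points of a smoothed, non-convex version of AP, at a cost that grows with the number of positives. To our knowledge, no known guarantee for the AP-SVM objective matches that of the binary SVM.

We close the gap with three results, all for the unmodified objective.

1. **Unbiased subgradients.** An expected $O(\log n)$ samples give an exactly unbiased subgradient with second moment $O(\log n)$. Nothing is stored between calls, and the scores may come from a nonlinear model.
2. **Training time independent of $n$.** Accuracy $\varepsilon$ is reached in expected time $\tilde O(d\,\theta C/\varepsilon)$. Here $\theta\in[P/N,1]$ measures the fraction of difficult pairs, and $\theta=1$ is always valid. The hidden logarithms do not involve $n$.
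3. **Optimal sample complexity.** A single random batch of $O(C/\varepsilon)$ samples suffices, and in the worst case no algorithm can read fewer.

The obstacle is that loss-augmented inference is discontinuous. A small change in one score can move a negative past a long run of positives. For some losses that admit fast inference, all the negatives move together, and no efficient unbiased estimator exists (Proposition 6). We show that this cannot happen for AP. The unimodality in [9] describes an increment of the loss as the index of the positive varies. If the indices of the positive and the negative vary *together*, the same increment is monotone. Consequently, a sampling error in the ranks can only translate the most violated ranking by a comparable amount.

This stability result (Proposition 1) is the main new ingredient. To exploit it we use the multilevel estimator of Blanchet and Glynn [1], following its application to distributionally robust optimization by Levy *et al.* [8]. We also adapt the replace-one argument from the theory of algorithmic stability [2, 12].

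## 2 The AP-SVM Framework

**Input and Output.** There are $P$ positive and $N$ negative samples. As in [9], the negatives are the larger class, so $\pi=P/N\le1$. A sample $x$ has a feature vector $\psi_x\in\mathbb R^d$ with $\|\psi_x\|\le1$, and a score $s_x=w^\top\psi_x$. For a ranking $R$, let $I(R)$ be the set of *inverted pairs* $(p,q)$, in which the negative $q$ is above the positive $p$. An algorithm knows $P$ and $N$ and has random access to each class. Arithmetic and drawing a random index have unit cost.

**Parameter Estimation.** Let $\Delta(R)$ be one minus the AP of $R$. The AP-SVM objective of [9, 16], divided by $C$, is
$$
F(w)=\frac{\|w\|^2}{2C}+H(w),\qquad
H(w)=\max_R\Big\{\Delta(R)+\frac2{PN}\sum_{(p,q)\in I(R)}(s_q-s_p)\Big\}. \tag{1}
$$
The hinge $H(w)$ is at least the AP loss obtained by sorting the scores. Let $w^*$ minimize $F$. Since $H\ge0$ and $F(0)\le1$, we have $F(w^*)\le1$ and $\|w^*\|^2\le 2C$.

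**Margins.** Given a ranking, let row $i$ stand for its $i$-th *lowest* positive, and column $j$ for its $j$-th *highest* negative. The inverted pairs form a staircase $\{(i,j):i\le h_j\}$ with $h_1\ge\dots\ge h_N$. A positive that is $k$-th from the top of its class and lies below $r$ negatives contributes $r/(P(k+r))$ to the loss. Telescoping over $r$ gives
$$
\Delta(R)=\frac2{PN}\sum_{j=1}^N\sum_{i\le h_j}\mu(i,j),\qquad
\mu(i,j)=\frac N2\cdot\frac{k}{(j+k)(j+k-1)},\quad k=P+1-i. \tag{2}
$$
We call $\mu$ the *margin*. It satisfies
$$
\text{(M1)}\quad\mu(i,j+1)\le\mu(i,j),\qquad\qquad
\text{(M2)}\quad\mu(i+1,j+1)\le\mu(i,j).
$$
For (M2), note that the diagonal step preserves $j+k$ and decreases $k$. Property (M1) underlies the known inference algorithms, and (M2) is the additional property that we need.

Our upper bounds hold for every loss with values in $[0,1]$ whose margins satisfy (M1) and (M2) and can be evaluated in constant time. Binary NDCG is another example, once its normalizing constant is known, because its margin is a decreasing function of $j+k$.

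**Loss-Augmented Inference.** Let $u_1\ge\dots\ge u_P$ be the negated scores of the positives, and $v_1\ge\dots\ge v_N$ the scores of the negatives. Ties are broken by a fixed order of the samples. By the rearrangement inequality, these orders are optimal in (1) for every staircase. Now set
$$
h_j=\text{the largest maximizer over }h\in\{0,\dots,P\}\text{ of }\ \sum_{i\le h}\big(u_i+v_j+\mu(i,j)\big). \tag{3}
$$
By (M1), these heights are non-increasing in $j$ (Lemma 1 with $e=0$), so they define a most violated ranking [16]. Solving the middle column and recursing on both sides finds all the heights in $O(n\log n)$ time [10].

Let $I$ be the set of inverted pairs of this ranking, and write
$$
G(w)=\frac2{PN}\sum_{(p,q)\in I}(\psi_q-\psi_p),\qquad \alpha(w)=\frac{|I|}{PN}.
$$
Then $G(w)$ is a subgradient of $H$ at $w$, and $\|G(w)\|\le4\alpha(w)$.

## 3 Sublinear Optimization for AP-SVM

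We first show that inference on a random batch nearly agrees with inference on the full dataset. The three results of the introduction are then derived in turn.

### 3.1 Loss-Augmented Inference on a Random Batch

A *batch* $S$ of size $m\le N$ consists of $m$ positives and $m$ negatives, drawn independently and uniformly from their classes. Each pair in the batch receives the margin of the corresponding position in the full problem.

> **Algorithm 1** *Loss-augmented inference on a batch.*
>
> 1. Score and sort each class of $S$ as in Section 2.
> 2. For $1\le a,b\le m$, let $\mu_m(a,b)=\mu(\lceil aP/m\rceil,\lceil bN/m\rceil)$, evaluated when needed.
> 3. Solve (3) on the $m\times m$ grid with margins $\mu_m$. Let $I_S$ be the set of inverted pairs.
> 4. Return $G_S(w)=\frac2{m^2}\sum_{(p,q)\in I_S}(\psi_q-\psi_p)$.

The margins $\mu_m$ satisfy (M1), and step 4 needs only the number of inversions of each sample. Algorithm 1 therefore takes $O(m(d+\log m))$ time. Let $H_S$ be the hinge (1) of the batch, with $P=N=m$ and the loss defined by $\mu_m$. It is convex, and $G_S(w)$ is a subgradient of it.

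**Proposition 1.** *There is an absolute constant $c_1$ such that the following hold for every dataset, every $w$ and every $m\le N$.*

*(a) $\mathbb E\|G_S(w)-G(w)\|^2\le c_1(\alpha(w)+\pi)/m$.*

*(b) If two batches $S$ and $S'$ differ in one entry, then $\|G_S(w)-G_{S'}(w)\|\le48/m$.*

The proof is in Appendix A. It makes no assumption about ties, gaps or the magnitude of the scores. It uses only that each sample has a score and a vector of norm at most one.

### 3.2 Unbiased Subgradients from a Few Samples

A fixed batch size leaves a bias. Algorithm 2 removes it by occasionally using a large batch.

> **Algorithm 2** *Multilevel subgradient with $L\ge1$ levels.*
>
> Let $G^{(\ell)}$ denote $G_S(w)$ for a fresh batch of size $2^\ell$ if $2^\ell<N$, and $G(w)$ otherwise.
>
> 1. Draw $J\in\{1,2,\dots\}$ with $\Pr(J=\ell)=2^{-\ell}$.
> 2. If $J>L$, return $g=G^{(0)}$.
> 3. Otherwise, return $g=G^{(0)}+2^J\big(G^{(J)}-G^{(J-1)}\big)$.

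**Proposition 2.** *In expectation, Algorithm 2 reads at most $3L+2$ samples and takes $O(L(d+L))$ time. For an absolute constant $c\ge1$,*
$$
\mathbb E\|g\|^2\le cL\,(\alpha(w)+\pi),\qquad \|\mathbb Eg-G(w)\|^2\le c\,2^{-L}(\alpha(w)+\pi).
$$
*If $2^L\ge N$, then $\mathbb Eg=G(w)$ exactly.*

The use of deep networks was suggested in [9]. Proposition 2 applies to any differentiable model, with $\psi_x$ replaced by $\nabla s_x(w)$. The analysis of Davis and Drusvyatskiy [3] then gives the usual stationarity guarantee for non-smooth, non-convex problems.

**Corollary 1.** *Suppose that each $\nabla s_x$ is $\beta$-Lipschitz and has norm at most one. Let $\Phi(w)=\min_z\{H(z)+4\beta\|z-w\|^2\}$. Starting from a point where $H\le H_0$, one can find $w$ with $\mathbb E\|\nabla\Phi(w)\|^2\le\varepsilon^2$ using an expected $O((1+\beta H_0\varepsilon^{-4})\log^2n)$ evaluations of single scores and their gradients.*

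### 3.3 Training Time Independent of the Dataset Size

It was observed in [9] that most negatives soon fall below every positive in the most violated ranking. The factor $\alpha+\pi$ in Proposition 2 turns this into a saving, under a condition on the optimum alone.

Let $H^\tau$ be the hinge (1) after the score of every positive is lowered by $\tau$. For $\theta\in[\pi,1]$, we say that the problem has *difficulty at most $\theta$* if
$$
H^{1/\theta}(w^*)\le H(w^*)+2. \tag{4}
$$
This holds whenever a ranking attaining $H^{1/\theta}(w^*)$ inverts at most a fraction $\theta$ of the pairs. In particular, it always holds for $\theta=1$, and it remains true when $\theta$ increases. The margins (2) are of order $1/\pi$ when $j$ and $k$ are of order $P$, so the shift $1/\theta$ is within the natural scale of the scores.

> **Algorithm 3** *Stochastic training of* AP-SVM.
>
> 1. Set $K=\theta C/\varepsilon$, $L=\lceil\log_2(50cK)\rceil$, $t_0=\lceil64cL\theta C\rceil$, $T=\lceil4t_0/\varepsilon\rceil$ and $w_{t_0}=0$.
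> 2. For $t=t_0,\dots,T$, obtain $g_t$ from Algorithm 2 at $w_t$, and set $w_{t+1}=w_t-\frac{4C}{t+1}\big(\frac{w_t}C+g_t\big)$.
> 3. Return $\bar w=\sum_{t=t_0}^Tt\,w_t\big/\sum_{t=t_0}^Tt$.

Our main result is the following.

**Proposition 3.** *Suppose that the problem has difficulty at most $\theta$, with $\theta C\ge1$, and let $0<\varepsilon\le1$. Then $\mathbb EF(\bar w)\le F(w^*)+\varepsilon$. In expectation, Algorithm 3 reads $O(K\log^2(2K))$ samples and takes time*
$$
O\big(K\log^2(2K)\,(d+\log(2K))\big),\qquad K=\theta C/\varepsilon.
$$

With $\theta=1$, this improves the cutting-plane guarantee by a factor $n$, up to logarithms of $C/\varepsilon$. Propositions 2 and 3 and Corollary 1 are proved in Appendix B.

### 3.4 Training on a Single Batch

The third method of [9] restricts the AP loss to a subset of the samples, without a guarantee on the result. With the margins of Algorithm 1, a uniformly random subset has one.

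**Proposition 4.** *Let $S$ be a batch of size $m\le N$, and let $w_S$ minimize $F_S(w)=\|w\|^2/(2C)+H_S(w)$. Then*
$$
\mathbb EF(w_S)\le F(w^*)+(48^2+c_1)\,\frac Cm .
$$

The proof is in Appendix C. The dataset may be an arbitrarily large finite population, so this is also a dimension-free generalization bound with rate $1/m$. In particular, the expected AP loss of $w_S$ on the whole population is at most $F(w^*)+O(C/m)$.

## 4 Lower Bounds

Both results of this section allow randomized algorithms that choose their reads adaptively. The proofs are in Appendix D.

### 4.1 Number of Samples

**Proposition 5.** *Let $1/\pi$ be a positive integer, $C\ge2^{15}/\pi^2$ and $0<\varepsilon\le2^{-32}$. Consider any algorithm that attains expected accuracy $\varepsilon$ on all problems with $P/N=\pi$ and difficulty at most $\theta=\pi$. There are arbitrarily large such problems on which it reads $\Omega(\theta C/\varepsilon)$ samples in expectation.*

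Thus the number of reads in Proposition 3 is optimal up to the squared logarithm, already at the smallest difficulty allowed by the class ratio. Taking $\pi=1$ and using Proposition 4, the worst-case number of samples needed to train an AP-SVM is $\Theta(C/\varepsilon)$.

### 4.2 Losses without Diagonal Monotonicity

Fast loss-augmented inference does not by itself permit stochastic subgradients.

**Proposition 6.** *Let $P\ge2$ and consider the loss with margins $\mu(i,j)=i/(2P)$, which satisfies (M1). Suppose that, on every input, an estimator is unbiased for a subgradient of $H$, reads at most $Q$ samples in expectation, and has second moment at most $\sigma^2$. Then $Q\sigma^2\ge P/16$.*

For AP, Proposition 2 gives $Q\sigma^2=O(\log^2n)$.

## 5 Discussion

Although the AP hinge does not decompose over samples, it can be optimized at essentially the stochastic rates of a loss that does. This bypasses the comparison lower bound of [10] on the cost of an iteration. It also avoids computing the joint feature vector over all the samples, which [9] identified as the other bottleneck.

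The results are theoretical, and we have not optimized the constants. As with Pegasos, the cost is polynomial in $1/\varepsilon$, so full-data methods can be preferable at very high accuracy. We leave open whether the logarithms can be removed from the running time, and whether $\theta$ can be estimated during training.

## Appendix A

We prove Proposition 1 through four lemmas. To compare grids of different sizes, we place both in the unit square. For a step function $f$ on $(0,1]$, let $z(f)$ be the largest maximizer of $z\mapsto\int_0^zf$ on $[0,1]$.

**The full problem.** For $x,y\in(0,1]$, put
$$
U(x)=u_{\lceil Px\rceil},\quad V(y)=v_{\lceil Ny\rceil},\quad M(x,y)=\mu(\lceil Px\rceil,\lceil Ny\rceil),
$$
and $W_y(x)=U(x)+V(y)+M(x,y)$. The functions $U$ and $V$ are non-increasing. Let $h(y)=z(W_y)=h_{\lceil Ny\rceil}/P$, extended by $h(y)=1$ for $y\le0$ and $h(y)=0$ for $y>1$. Then $h$ is non-increasing, and $\int_0^1h=\alpha$, where $\alpha=\alpha(w)$.

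**The batch.** Let $X_1<\dots<X_m$ and $Y_1<\dots<Y_m$ be the order statistics of two independent uniform samples from $(0,1)$. Let $A$ and $B$ be their empirical distribution functions. Up to the order of its entries, the batch consists of the rows $\lceil PX_a\rceil$ and the columns $\lceil NY_b\rceil$. Column $b$ of the batch has height $mz_b$, where
$$
z_b=z(\hat W_b),\qquad \hat W_b(x)=U(X_{\lceil mx\rceil})+V(Y_b)+M\big(\lceil mx\rceil/m,\ b/m\big).
$$
Define
$$
D(z)=\sup_{0\le x\le z}|A(x)-x|,\qquad \bar D=D(1),\qquad \eta=\pi\Big(\bar D+\frac2m\Big)+\frac1N,
$$
$$
y_b^-=\min(Y_b,b/m)-\eta,\qquad y_b^+=\max(Y_b,b/m)+\eta .
$$

The first lemma is a shifted form of the standard monotonicity of maximizers [14].

**Lemma 1.** *Let $e\ge0$. If $f(x+e)\le g(x)$ for all $0<x\le z(f)-e$, then $z(g)\ge z(f)-e$.*

*Proof.* Otherwise
$$
\int_{z(g)}^{z(f)-e}g\ \ge\ \int_{z(g)+e}^{z(f)}f\ \ge\ 0,
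$$
where the last inequality holds because $z(f)$ is a maximizer. Then $z(f)-e$ would be a maximizer for $g$ larger than $z(g)$. $\square$

**Lemma 2.** *If $x'\ge x$ and $y'-y\ge\pi(x'-x)+1/N$, then $M(x',y')\le M(x,y)$.*

*Proof.* Let $(i,j)$ and $(i',j')$ be the cells containing the two points. Then
$$
0\le i'-i\le\lceil P(x'-x)\rceil\le\lfloor N(y'-y)\rfloor\le j'-j .
$$
Apply (M2) $i'-i$ times, and (M1) for the remaining columns. $\square$

**Lemma 3.** *For every $b$, writing $h^\pm=h(y_b^\pm)$, we have*
$$
h^+-D(h^+)-1/m\ \le\ z_b\ \le\ h^-+D(h^-).
$$

*Proof.* For the upper bound we may assume $y_b^->0$, since otherwise $h^-=1$. Suppose that $z_b>h^-+D(h^-)$. As $D$ is right-continuous, some $h_0>h^-$ satisfies $D(h_0)<z_b-h_0$. Put $h'=\max(h_0,\ z_b-\bar D-1/m)$ and $e=z_b-h'$. Then
$$
h'>h^-,\qquad D(h')<e\le\bar D+1/m .
$$
Take $0<x\le h'$ and $a=\lceil m(x+e)\rceil$. We compare the three terms of $\hat W_b(x+e)$ and $W_{y_b^-}(x)$.

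- We have $A(x)<x+e\le a/m$. Hence $X_a>x$ and $U(X_a)\le U(x)$.
- We have $Y_b\ge y_b^-$. Hence $V(Y_b)\le V(y_b^-)$.
- We have $0\le a/m-x\le\bar D+2/m$ and $b/m-y_b^-\ge\eta$. Hence $M(a/m,b/m)\le M(x,y_b^-)$ by Lemma 2.

So $\hat W_b(x+e)\le W_{y_b^-}(x)$. Lemma 1 gives $h^-\ge h'$, a contradiction.

For the lower bound we may assume $y_b^+\le1$, since otherwise $h^+=0$. Put $e=D(h^+)+1/m$. Take $0<x\le h^+-e$ and $a=\lceil mx\rceil$. Then $A(x+e)\ge x+1/m\ge a/m$, so $X_a\le x+e$ and $U(x+e)\le U(X_a)$. Also $V(y_b^+)\le V(Y_b)$. Finally, $0\le x+e-a/m\le\bar D+1/m$ and $y_b^+-b/m\ge\eta$, so Lemma 2 gives $M(x+e,y_b^+)\le M(a/m,b/m)$. Thus $W_{y_b^+}(x+e)\le\hat W_b(x)$, and Lemma 1 gives $z_b\ge h^+-e$. $\square$

**Lemma 4.** *Let $Z$ be the fraction of the $m^2$ batch pairs that are inverted in exactly one of the two most violated rankings, that of the batch and that of the full problem. Then $\mathbb EZ^2=O((\alpha+\pi)/m)$.*

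*Proof.* The process $(A(x)-x)/(1-x)$ is a martingale on $[0,1)$, with variance $x/(m(1-x))$. Doob's inequality gives $\mathbb ED(z)^2\le8z/m$ for $z\le1/2$. By symmetry about $1/2$, we get $\mathbb E\bar D^2\le8/m$. Using also $1/N\le\pi\le1$ and $m\le N$, we obtain
$$
\mathbb ED(z)^2\le\frac{16z}m\quad(0\le z\le1),\qquad \eta\le4\pi,\qquad \mathbb E\eta^2=O(\pi/m). \tag{5}
$$

The full ranking inverts the batch pair $(a,b)$ exactly when $X_a\le h(Y_b)$. In each column, both rankings therefore invert an initial segment of the rows, and
$$
Z=\frac1m\sum_b\big|z_b-A(h(Y_b))\big| .
$$
Let $\varphi(y)=D(h(y))+\sqrt{h(y)/m}$, which is non-increasing. Since $z_b\ge0$, the term $1/m$ in Lemma 3 can be replaced by $\min(h^+,1/m)\le\sqrt{h^+/m}$. Moreover $h^+\le h(Y_b)\le h^-$. It follows that both $z_b$ and $A(h(Y_b))$ lie in the interval $[h^+-\varphi(y_b^-),\ h^-+\varphi(y_b^-)]$. Hence $Z\le Z_1+2Z_2$, where
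$$
Z_1=\frac1m\sum_b\big(h(y_b^-)-h(y_b^+)\big),\qquad Z_2=\frac1m\sum_b\varphi(y_b^-).
$$
We bound each term by first conditioning on $X=(X_1,\dots,X_m)$, which fixes $\eta$ and $\varphi$.

*The term $Z_2$.* By Jensen's inequality,
$$
Z_2^2\le\frac1m\sum_b\big(\varphi(Y_b-\eta)^2+\varphi(b/m-\eta)^2\big).
$$
The second part is a lower Riemann sum, so
$$
\mathbb E[Z_2^2\mid X]\le2\int_0^1\varphi(y-\eta)^2\,dy\le2\int_0^1\varphi(y)^2\,dy+2\eta\,(\bar D+m^{-1/2})^2 .
$$
By (5), $\mathbb E\varphi(y)^2\le34h(y)/m$ and $\eta\le4\pi$. Thus $\mathbb EZ_2^2=O((\alpha+\pi)/m)$.

*The term $Z_1$.* For $z\in(0,1]$, let $r=r(z)$ be the length of $\{y\in(0,1]:h(y)\ge z\}$. Then $h(y)\ge z$ exactly when $y\le r$, and $\int_0^1r(z)\,dz=\alpha$. Therefore $Z_1=\int_0^1\nu(z)\,dz$, where $\nu(z)$ is the fraction of indices $b$ with $y_b^-\le r<y_b^+$.

Put $r_+=\min(r+\eta,1)$ and $r_-=\max(r-\eta,0)$. Both $Y_b$ and $b/m$ increase with $b$. Hence the fraction of indices with $y_b^-\le r$ is at most $\max(B(r_+),r_+)$. The indices with $y_b^+\le r$ are among these, and their fraction is
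$$
\min\big(B(r_-),\lfloor mr_-\rfloor/m\big)\ \ge\ \min(B(r_-),r_-)-\min(r,1/m).
$$
Subtracting gives
$$
\nu(z)\le2\eta+|B(r_+)-r_+|+|B(r_-)-r_-|+\sqrt{r/m}.
$$
Since $B(y)$ has mean $y$ and variance at most $y/m$,
$$
\mathbb E[\nu(z)^2\mid X]\le16\eta^2+12(r+\eta)/m .
$$
Integrating over $z$ and using (5), we get $\mathbb EZ_1^2\le\int_0^1\mathbb E\nu(z)^2dz=O((\alpha+\pi)/m)$. $\square$

*Proof of Proposition 1.* (a) Let $\tilde G$ be the average, over the $m^2$ batch pairs, of $2\cdot\mathbf 1[(p,q)\in I]\,(\psi_q-\psi_p)$. Index the pairs by the original, unsorted draws. Each term has mean $G$ and second moment at most $16\alpha$. It is independent of each term that shares no draw with it, and fewer than $2m$ terms share one. Hence $\mathbb E\|\tilde G-G\|^2\le32\alpha/m$. Since $\|G_S-\tilde G\|\le4Z$, Lemma 4 proves (a).

(b) Let $\hat u,\hat v,\hat h$ be the sorted values and the column heights for $S$, with primes for $S'$. Copies of one sample are ordered by their position in the batch. Replacing one entry changes the rank of every other entry by at most one. Thus $\hat u'_{a+1}\le\hat u_a$ and $\hat v'_{b+2}\le\hat v_b$. Since $2/m\ge\pi/m+1/N$, Lemma 2 gives $\mu_m(a+1,b+2)\le\mu_m(a,b)$. Apply Lemma 1 with $e=1/m$, and again with the batches exchanged. This yields
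$$
\hat h_{b+2}-1\le\hat h'_b\le\hat h_{b-2}+1,
$$
where $\hat h_b=m$ for $b\le0$ and $\hat h_b=0$ for $b>m$.

Consider a pair common to both batches, with ranks $(a,b)$ in $S$. It is inverted in both if $a\le\hat h_{b+3}-2$, and in neither if $a>\hat h_{b-3}+2$. So at most
$$
\sum_{b=1}^m(\hat h_{b-3}-\hat h_{b+3}+4)\le10m
$$
common pairs change status. A further $2m$ pairs involve the removed or the inserted entry. Each pair contributes a vector of norm at most $4/m^2$, which gives $48/m$. $\square$

## Appendix B

We prove the results of Sections 3.2 and 3.3.

*Proof of Proposition 2.* Computing $G^{(\ell)}$ takes at most $2^{\ell+1}$ reads and $O(2^\ell(d+\ell))$ time. Weighting by $\Pr(J=\ell)$ gives the stated costs.

The expectation telescopes to $\mathbb Eg=\mathbb EG^{(L)}$. This equals $G$ if $2^L\ge N$. Otherwise the bias bound follows from Proposition 1(a) and Jensen's inequality. Proposition 1(a) also gives
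$$
\mathbb E\|G^{(0)}\|^2\le(32+2c_1)(\alpha+\pi),\qquad
\mathbb E\|G^{(\ell)}-G^{(\ell-1)}\|^2\le6c_12^{-\ell}(\alpha+\pi).
$$
Therefore
$$
\mathbb E\|g\|^2\le2\,\mathbb E\|G^{(0)}\|^2+2\sum_{\ell=1}^L2^\ell\,\mathbb E\|G^{(\ell)}-G^{(\ell-1)}\|^2\le cL(\alpha+\pi),
$$
with $c=64+16c_1$. $\square$

*Proof of Corollary 1.* We follow [3]. Take $L=\lceil\log_2n\rceil$, so that $g$ is unbiased with second moment at most $\sigma^2=2cL$. Each function inside the maximum in (1) has a $4\beta$-Lipschitz gradient. Hence, for all $z$,
$$
H(z)\ge H(w)+\langle G(w),z-w\rangle-2\beta\|z-w\|^2 .
$$
Let $z$ attain $\Phi(w)$, so that $\nabla\Phi(w)=8\beta(w-z)$. As $\Phi(w)\le H(w)$, the last display gives $\langle G(w),z-w\rangle\le-2\beta\|z-w\|^2$. Using the same $z$ to bound $\Phi(w-\gamma g)$, we obtain
$$
\mathbb E\Phi(w-\gamma g)\le\Phi(w)-\tfrac\gamma4\|\nabla\Phi(w)\|^2+4\beta\gamma^2\sigma^2 .
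$$
Take $\lceil8H_0/(\gamma\varepsilon^2)\rceil$ steps with $\gamma=\varepsilon^2/(32\beta\sigma^2)$. Summing, and using $\Phi\ge0$, shows that a uniformly random iterate has $\mathbb E\|\nabla\Phi\|^2\le\varepsilon^2$. $\square$

The next lemma transfers condition (4) from the optimum to every iterate. Put
$$
\Gamma(w)=H(w^*)-H(w)-\langle G(w),w^*-w\rangle\ \ge0 .
$$

**Lemma 5.** *If the difficulty is at most $\theta$, then $\alpha(w)+\pi\le2\theta(1+\Gamma(w))$ for every $w$.*

*Proof.* Use the most violated ranking at $w$ as a candidate in $H^{1/\theta}(w^*)$. This gives
$$
H^{1/\theta}(w^*)\ge H(w^*)-\Gamma(w)+2\alpha(w)/\theta .
$$
By (4), $\alpha(w)\le\theta(1+\Gamma(w)/2)$. Now add $\pi\le\theta$. $\square$

*Proof of Proposition 3.* Write $\gamma_t=4C/(t+1)$, $\delta_t=F(w_t)-F(w^*)$, $\Gamma_t=\Gamma(w_t)$, $r_t=\|w_t-w^*\|^2$ and $\Lambda=8cL\theta$. Let $\mathbb E_t$ denote expectation given $w_t$. Expanding the definitions gives
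$$
\langle w_t/C+G(w_t),\ w_t-w^*\rangle=\delta_t+\Gamma_t+\frac{r_t}{2C}. \tag{6}
$$
We have $\|w_t\|^2\le2C(1+\delta_t)$ and $1/C\le\theta$. By Proposition 2 and Lemma 5,
$$
\mathbb E_t\|w_t/C+g_t\|^2\le4\theta(1+\delta_t)+4cL\theta(1+\Gamma_t)\le\Lambda(1+\delta_t+\Gamma_t). \tag{7}
$$
The parameters satisfy $T+1\le6t_0/\varepsilon\le390cLK\le8L2^L$. Hence $\gamma_t\ge C/(2L2^L)$ for $t\le T$. The bias $b_t=\mathbb E_tg_t-G(w_t)$ has $\|b_t\|^2\le2c\theta2^{-L}(1+\Gamma_t)$, and so
$$
2\gamma_t\|b_t\|\sqrt{r_t}\le\frac{\gamma_tr_t}{2C}+2\gamma_tC\|b_t\|^2\le\frac{\gamma_tr_t}{2C}+\gamma_t^2\Lambda(1+\Gamma_t). \tag{8}
$$
Combining (6), (7) and (8),
$$
\mathbb E_tr_{t+1}\le\Big(1-\frac{\gamma_t}{2C}\Big)r_t-2\gamma_t(\delta_t+\Gamma_t)+2\gamma_t^2\Lambda(1+\delta_t+\Gamma_t).
$$
Since $t\ge t_0\ge8C\Lambda$, we have $2\gamma_t\Lambda\le1$. Therefore
$$
\mathbb E_tr_{t+1}\le\frac{t-1}{t+1}\,r_t-\gamma_t\delta_t+2\gamma_t^2\Lambda .
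$$
As in [7], multiply by $t/\gamma_t$ and take expectations:
$$
t\,\mathbb E\delta_t\le\frac{t(t-1)}{4C}\,\mathbb Er_t-\frac{(t+1)t}{4C}\,\mathbb Er_{t+1}+t_0 .
$$
As $r_{t_0}\le2C$, summing gives $\sum_tt\,\mathbb E\delta_t\le t_0^2/2+Tt_0$. Since $T\ge4t_0$, this is at most $9Tt_0/8$, while $\sum_tt\ge15T^2/32$. By convexity,
$$
\mathbb EF(\bar w)-F(w^*)\le\frac{12t_0}{5T}\le\varepsilon .
$$
There are $O(KL)$ steps, and Proposition 2 gives the cost of each. $\square$

## Appendix C

*Proof of Proposition 4.* Suppose first that two batches $S$ and $\tilde S$ differ in one entry. The function $H_S-H_{\tilde S}$ is continuous and piecewise linear, and its gradient is $G_S-G_{\tilde S}$ almost everywhere. By Proposition 1(b), it is $(48/m)$-Lipschitz. Strong convexity of $F_S$ and $F_{\tilde S}$ gives
$$
\frac{\|w_S-w_{\tilde S}\|^2}C\le(H_S-H_{\tilde S})(w_{\tilde S})-(H_S-H_{\tilde S})(w_S).
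$$
Hence $\|w_S-w_{\tilde S}\|\le48C/m$.

Now let $S'$ be an independent batch, and write
$$
\begin{aligned}
F(w_S)-F(w^*)={}&\big[F_S(w_S)-F_S(w^*)\big]+\big[(H-H_{S'})(w_S)-(H-H_{S'})(w^*)\big]\\
&+\big[H_S(w^*)-H_{S'}(w^*)\big]+\big[H_{S'}(w_S)-H_S(w_S)\big].
\end{aligned}
$$

Put $r=\|w_S-w^*\|$. The first bracket is at most $-r^2/(2C)$. The second is the average of $\langle G-G_{S'},\,w_S-w^*\rangle$ along the segment from $w^*$ to $w_S$. This segment is independent of $S'$. By Proposition 1(a), the expectation of the second bracket given $S$ is therefore at most $r\sqrt{2c_1/m}$. The sum of these two bounds is at most $c_1C/m$. The third bracket has mean zero.

For the fourth, let $S^k$ be $S$ with the first $k$ of its $2m$ entries replaced by those of $S'$. Put $f_k=H_{S^k}-H_{S^{k-1}}$, so that the bracket equals $\sum_kf_k(w_S)$. Exchanging the $k$-th entries of $S$ and $S'$ preserves their joint distribution. It changes $f_k$ to $-f_k$, and $S$ to a batch $\tilde S$ that differs from it in at most one entry. Thus
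$$
\mathbb Ef_k(w_S)=\tfrac12\,\mathbb E\big[f_k(w_S)-f_k(w_{\tilde S})\big]\le\frac12\cdot\frac{48}m\cdot\frac{48C}m .
$$
Summing over the $2m$ values of $k$ gives $48^2C/m$. $\square$

## Appendix D

*Proof of Proposition 5.* Put $\rho=1/\pi$, $d_0=\lceil C\pi^2\rceil$ and $n_0=d_0\lfloor2^{-32}/\varepsilon\rfloor$. Let $e_0,\dots,e_{d_0}$ be an orthonormal basis.

*The dataset.* All positives have feature vector $0$. The negatives form $n_0$ groups, divided equally among the coordinates $1,\dots,d_0$. Each group consists of $128\rho$ blocks of identical samples. All blocks have the same size, which can be arbitrarily large, and $P=\pi N$.

In each group, one uniformly random block is *hard*. Its feature vector is $(e_0+\xi e_l)/256$, where $l$ is the coordinate of the group and $\xi$ is a uniform sign. All these choices are independent. Every other negative has feature vector $-e_0$. There are thus $P/128$ hard negatives. Let $\bar\xi_l$ be the sum of the signs belonging to coordinate $l$, divided by $n_0$. Then $|\bar\xi_l|\le1/d_0$.

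*The optimum.* On the open set $\Omega=\{w:|w_l|<w_0\text{ for all }l\ge1\}$, the hard negatives have positive scores. They occupy the first $P/128$ columns, and these columns have full height. Up to a constant, $F$ therefore agrees on $\Omega$ with the convex function
$$
\tilde F(w)=\frac{\|w\|^2}{2C}+2^{-14}\pi\Big(w_0+\sum_{l\ge1}\bar\xi_lw_l\Big)+\frac2{PN}\sum_{j>P/128}\ \max_h\sum_{i\le h}\big(\mu(i,j)-w_0\big).
$$
Consider a column with $P/128<j\le P/64$. From (2), $\mu(i,j)\le N/(2j)\le64\rho$, and
$$
\sum_{i=1}^P\mu(i,j)=\frac N2\Big(\sum_{k=1}^P\frac1{j+k-1}-\frac P{j+P}\Big)\ge\frac N2(\ln65-1)\ge\frac32\rho P .
$$
At $w_0=\rho$, the maximum in this column is thus at least $\rho P/2$, so its height is at least $P/128$. There are $P/128$ such columns. Hence the last term of $\tilde F$ has a subgradient at most $-2^{-13}\pi$ at $w_0=\rho$. Since $\rho/C\le2^{-15}\pi$, the function $\tilde F$ has a negative subgradient in $w_0$ there. Its minimizer consequently satisfies
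$$
w_0\ge\rho,\qquad w_l=-2^{-14}C\pi\,\bar\xi_l,\qquad|w_l|\le2^{-14}\rho. \tag{9}
$$
This point lies in $\Omega$. It is a local minimizer of the convex function $F$, so it equals $w^*$.

*The difficulty.* At $w^*$, every negative that is not hard has $s_q+\rho\le0$. Thus
$$
H^\rho(w^*)\le1+\frac2N\sum_{q\text{ hard}}(s_q+\rho),\qquad H(w^*)\ge\frac2N\sum_{q\text{ hard}}s_q .
$$
The difference is at most $1+1/64$, so (4) holds with $\theta=\pi$.

*The number of reads.* Let $n'$ be the number of hard blocks that the algorithm never reads. Given everything it has seen, their signs remain independent and uniform. By strong convexity and (9), its output $w$ satisfies
$$
\mathbb E[F(w)-F(w^*)]\ge\frac{\mathbb E\|w-w^*\|^2}{2C}\ge2^{-29}C\pi^2\,\frac{\mathbb En'}{n_0^2}.
$$
Since $d_0\le2C\pi^2$, this is at least $2\varepsilon$ if $\mathbb En'\ge n_0/2$. The algorithm must therefore find more than $n_0/2$ hard blocks in expectation.

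Suppose that it makes $Q$ reads in expectation. While fewer than $64\rho$ blocks of a group have been examined, a read discovers its hard block with probability at most $1/(64\rho)$. The expected number of groups in which at least $64\rho$ blocks are examined is at most $Q/(64\rho)$. So at most $Q/(32\rho)$ hard blocks are found in expectation. It follows that $Q\ge16\rho n_0=\Omega(\pi C/\varepsilon)$. This holds on average over the datasets, and hence for one of them. $\square$

*Proof of Proposition 6.* Take $d=1$ and $w=1$. Give every negative the feature $0$, and every positive the feature
$$
s=\frac{P+1}{4P}-\frac1{16P}\in\Big[\frac14,\frac12\Big].
$$
The sum in (3) equals $-h(P-h)/(4P)+h/(16P)$. It is negative for $0<h<P$ and equals $1/16$ at $h=P$. Every column therefore has full height, and $H$ is differentiable at $w$ with derivative $-2s\le-1/2$.

Now increase the feature of any one positive by $1/8$. The sum in (3) becomes negative for every $h>0$, so the derivative becomes $0$.

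On the first dataset, some positive is read with probability at most $Q/P$. Modify that one, and run the estimator on both datasets with the same random choices. The outputs agree unless this positive is read. By the Cauchy–Schwarz inequality, their means differ by at most $2\sigma\sqrt{Q/P}$. Hence $1/2\le2\sigma\sqrt{Q/P}$, which gives $Q\sigma^2\ge P/16$. $\square$
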